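# When Can Global Incremental ISS Controllers Be Learned for Polynomial Dynamics? Parity, Rigidity, and Exact Certificates from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent data-driven design makes an unknown polynomial system incrementally input-to-state stable (δ-ISS) by using exact data to cancel its nonlinearity. We determine what can be certified when the data are noisy. The plant is $\dot x=f(x)+Bu$, where $B$ is constant and $f$ is an unknown combination of all monomials of degree $1$ to $d$. Stability is global, in the Euclidean distance, and for unrestricted external inputs. First, if $d$ is even and the plant is underactuated, then for almost every $f$ no controller, static or dynamic, achieves δ-ISS, even with a known model. The obstruction is a Stiefel–Whitney class. Second, if $d\ge3$ is odd, $B\neq0$, and a feedback of degree at most $d$ is fixed, then for almost every $f$ the closed loop is δ-ISS if and only if it is contracting in a constant norm. A single input suffices. Third, for odd $d\geq3$, fewer inputs than states, and full-rank data with bounded derivative noise, we give a lossless sum-of-squares hierarchy. It is feasible exactly when some continuous feedback and some common δ-ISS Lyapunov function exist for a slightly larger noise bound. Physical case studies illustrate the results.

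## I. Introduction

Incremental input-to-state stability bounds the distance between two trajectories in terms of the distances between their initial states and their inputs [2]. It underlies synchronization, entrainment and symbolic control. Since accurate models are rarely available, one would like to enforce it directly from measurements.

Zaker, Angeli and Lavaei [1] do so for polynomial plants of known maximal degree, with a quadratic Lyapunov function of the difference of the states. Their conditions make the closed loop linear, so they require exact cancellation of every nonlinear term. Noisy data are left for future work. This raises three questions. Which polynomial plants can be made δ-ISS at all? Is anything lost by using a function of the difference of the states? When do noisy data admit a certified controller?

**Related Literature.** Contraction in a constant norm is the classical sufficient condition for δ-ISS and goes back to Demidovich [3], [4]. It is generally regarded as conservative, and both converse theorems [5] and general synthesis methods [6] use state-dependent metrics. The result closest to our second theorem is due to Duvall and Sontag [7]. They show that a Riemannian contraction metric valid for all inputs is constant when the inputs push the state arbitrarily fast in every direction. Our theorem needs only one input and starts from a property of trajectories rather than from a given metric. Mao, Dong and Chen [8] give exact semicontraction conditions for polynomial fields with orthogonally decomposable tensors, and sufficient synthesis conditions beyond that class.

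For linear plants, the matrix S-lemma characterizes the noisy data that admit a common quadratic certificate [9]. For nonlinear plants, [10], [11] give sufficient conditions for stabilization, and [12] gives sufficient conditions for contraction under Lipschitz or sector-type assumptions. We know of no earlier necessary and sufficient condition for incremental stabilization of polynomial plants from noisy data.

Our proofs borrow several ideas. The fast motions in Lemma 3.4 are those used by Jurdjevic and Kupka [13] to prove controllability in odd degree; see [14] for the role of parity in local controllability. Lemma 3.1 extends to control systems the fact that a real algebra has a nonzero idempotent or nilpotent element [15]. The trace argument in Lemma 3.5 is standard for matrix semigroups [16], and the polynomial norms in Theorem 3.7 come from [17].

**Core Contributions.** All results concern global stability in the Euclidean distance, with unrestricted external inputs and a constant input matrix.

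1. *Parity.* For even $d$, an underactuated plant with a nondegenerate leading form cannot be incrementally stabilized by any controller. The unavoidable overshoot grows at least like a power of the operating radius (Theorem 3.2).
2. *Rigidity.* For odd $d\geq3$, $B\ne0$, and any fixed $C^1$ feedback with Jacobian $o(|x|^d)$, contraction in a constant norm is necessary for δ-ISS for almost every plant (Theorem 3.6).
3. *Exact certificates.* Suppose some continuous feedback and some $C^1$ δ-ISS Lyapunov function work on a neighborhood of a compact set of plants, one of which is underactuated. Then so do a rational feedback and a polynomial norm (Theorem 3.7). This yields a lossless sum-of-squares (SOS) test and a classification of the plants that can be certified under small noise.

**Organization.** Section II states the problem. Section III contains the results and their proofs. Section IV presents case studies, and Section V concludes.

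## II. Problem Description

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The Jacobian of $h$ is $Dh$, and $\mathbf e_i$ are the standard basis vectors. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [2].

For a norm $\mathcal N$ on $\mathbb R^n$ with dual norm $\mathcal N^*$, we call $(\xi,p)$ a *dual pair* if $\mathcal N(\xi)=\mathcal N^*(p)=p^\top\xi=1$. Every $p\neq0$ has a positive multiple that belongs to a dual pair. The logarithmic norm of a matrix $J$ is [4]
$$\mu_{\mathcal N}(J)=\lim_{t\downarrow0}\frac{\|I+tJ\|_{\mathcal N}-1}{t}=\max_{\text{dual pairs}}p^\top J\xi .\tag{1}$$
By (1), it is sublinear and Lipschitz in $J$. Limits of dual pairs are dual pairs, so it is also upper semicontinuous in $(\mathcal N,J)$.

**Definition 2.1.** Let $n,d\ge2$ and $m\ge1$, and let $F(x)\in\mathbb R^N$ list all monomials of degree $1$ to $d$ in $x\in\mathbb R^n$. A *plant* $\Theta=[A\ \ B]\in\mathbb R^{n\times(N+m)}$ is the system
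$$\dot x=f(x)+Bu,\qquad f=AF.\tag{2}$$
We denote by $f_d$ the homogeneous part of $f$ of degree $d$. The plant is *underactuated* if $\operatorname{rank}B<n$.

A *controller* is any causal map $\mathscr K$ that sends continuous state paths on compact intervals to bounded measurable signals. This covers static, time-varying and dynamic laws. The closed loop is (2) with $u=\mathscr K[x]+v$, where the external input $v$ is any locally bounded measurable signal in $\mathbb R^m$. For two solutions we write $z=\tilde x-x$.

**Definition 2.2.** Suppose the closed loop has a solution on $[0,\infty)$ for every initial state and external input. It is *δ-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two solutions satisfy, wherever both are defined,
$$|z(t)|\le\beta(|z(0)|,t)+\gamma(|\tilde v-v|_\infty).$$
It is *incrementally uniformly stable* (δ-US) if there is $\alpha\in\mathcal K_\infty$ such that $|z(t)|\le\alpha(|z(0)|)$ whenever $\tilde v=v$.

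Clearly δ-ISS implies δ-US. The next definition generalizes the certificates of [1].

**Definition 2.3.** A *certificate* on a set $\mathcal C$ of plants consists of a continuous feedback $k:\mathbb R^n\to\mathbb R^m$ and a $C^1$ function $V$, called a δ-ISS Lyapunov function. For some $\alpha_1,\alpha_2,\alpha_3,\sigma\in\mathcal K_\infty$, they must satisfy $\alpha_1(|z|)\le V(x,\tilde x)\le\alpha_2(|z|)$ and
$$\partial_xV\,(h(x)+Bv)+\partial_{\tilde x}V\,(h(\tilde x)+B\tilde v)\le-\alpha_3(|z|)+\sigma(|\tilde v-v|)\tag{3}$$
for all $x,\tilde x,v,\tilde v$ and all $\Theta\in\mathcal C$, where $h=f+Bk$.

We recall the standard sufficient condition for δ-ISS.

**Theorem 2.4** ([4]). *Let $h$ be $C^1$, and suppose that $\mu_{\mathcal N}(Dh(x))\le-c<0$ for all $x$. Then $\dot x=h(x)+Bv$ is forward complete, and*
$$\mathcal N(z(t))\le e^{-ct}\mathcal N(z(0))+c^{-1}\sup_{s\le t}\mathcal N\big(B(\tilde v(s)-v(s))\big).$$

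In this case we say that $h$ is *contracting in a constant norm*.

From $T$ samples, collect the inputs in $\mathbf U_{0,T}$, the values $F(x(t_i))$ in $\mathbf J_{0,T}$, and the measured derivatives in $\mathbf X_{1,T}$. The true plant $\Theta_\star$ satisfies
$$\mathbf X_{1,T}=\Theta_\star\mathbf H+\Delta,\qquad \mathbf H=\begin{bmatrix}\mathbf J_{0,T}\\ \mathbf U_{0,T}\end{bmatrix},\qquad\|\Delta\|\le\nu ,$$
where the noise $\Delta$ is unknown and the bound $\nu$ is known. The plants consistent with the data form the set $\mathcal C_\nu=\{\Theta:\|\mathbf X_{1,T}-\Theta\mathbf H\|\le\nu\}$.

> **Problem 2.5.** Determine when one controller can make every plant in $\mathcal C_\nu$ δ-ISS, and construct a certificate on $\mathcal C_\nu$ when one exists.

## III. Data-Driven Framework

### A. An obstruction in even degree

Let $r=n-\operatorname{rank}B\ge1$, and let $\Pi\in\mathbb R^{r\times n}$ have orthonormal rows with $\Pi B=0$. Set $g=\Pi f$ and $g_d=\Pi f_d$. A $C^1$ curve solves (2) for some continuous input if and only if $\Pi\dot x=g(x)$.

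We call the plant *nondegenerate* if $Dg_d(a)$ has rank $r$ at every real $a\ne0$ with $g_d(a)=0$. The map $(A,a)\mapsto g_d(a)$ is a submersion for $a\ne0$. By parametric transversality, almost every $A$ is therefore nondegenerate for a given $B$.

An *escape ray* consists of unit vectors $a\in\mathbb R^n$ and $p\in\mathbb R^r$ and a number $\lambda>0$ such that
$$g_d(a)=\lambda\Pi a,\qquad p^\top Dg_d(a)=d\lambda\,p^\top\Pi .\tag{4}$$
To leading order, the first equation lets the plant move outward along $a$. The second says that the linearization along this motion has an unstable mode that the input cannot reach.

**Lemma 3.1.** *If $d$ is even, every nondegenerate underactuated plant has an escape ray.*

*Proof.* View $X=\mathbb{RP}^{n-1}\times\mathbb{RP}^{r-1}$ as the set of pairs $(a,p)$ of unit vectors, each taken up to sign. Let $L_1$ be the line bundle whose sections are the functions odd in $a$ and even in $p$. Define $L_2$ with the roles exchanged. With $t_i=w_1(L_i)$, we have $H^*(X;\mathbb Z_2)=\mathbb Z_2[t_1,t_2]/(t_1^n,t_2^r)$.

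Since $d$ is even,
$$\mathsf s(a,p)=\big(g_d(a),\,Dg_d(a)^\top p\big)$$
is a section of $E=\underline{\mathbb R}^r\oplus(L_1\otimes L_2)^{\oplus n}$, where $\underline{\mathbb R}^r$ is trivial. The formula $(y,y')\mapsto a^\top y'-d\,p^\top y$ defines a surjective bundle map $E\to L_2$. Its kernel $E'$ contains $\mathsf s$, by Euler's identity $Dg_d(a)a=d\,g_d(a)$. The formula $\lambda\mapsto\lambda(\Pi a,\,d\,\Pi^\top p)$ defines a bundle map $L_1\to E'$, which is injective because $\Pi^\top p\neq0$.

The quotient $E''=E'/L_1$ has rank $n+r-2=\dim X$. By the Whitney product formula, its total Stiefel–Whitney class is
$$w(E'')=\frac{(1+t_1+t_2)^n}{(1+t_1)(1+t_2)} .$$
Modulo 2, the coefficient of $t_1^{n-1}t_2^{r-1}$ is
$$\sum_{j=0}^{r-1}\binom nj\sum_{i=0}^{n-1}\binom{n-j}{i}=(2^n-1)+\sum_{j=1}^{r-1}\binom nj2^{n-j}.$$
This number is odd, since $r\le n$. Every section of a bundle with nonzero top Stiefel–Whitney class has a zero [18, §4]. Hence the image of $\mathsf s$ in $E''$ vanishes somewhere, which is (4) with some real $\lambda$.

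Nondegeneracy excludes $\lambda=0$. If $\lambda<0$, replace $(a,\lambda)$ by $(-a,-\lambda)$. ∎

The next theorem shows that neither lower-order terms nor feedback can compensate for an escape ray.

**Theorem 3.2 (Parity).** *Suppose an underactuated plant has an escape ray $(a,p,\lambda)$, as it does for almost every $A$ when $d$ is even.*

*(a) There are $C,\theta>0$ such that, for each $M\ge1$, the plant has a trajectory $x$ on some interval $[0,t_M]$ with continuous input, with $|x(t)|\le CM^\theta$, and with the following property. For every $\delta\in(0,1]$, no trajectory $\tilde x$ starting at $x(0)+\delta\Pi^\top p$, under any input, satisfies $|\tilde x-x|\le M\delta$ on $[0,t_M]$.*

*(b) No controller makes the plant δ-US. In particular, none makes it δ-ISS.*

*Proof.* (a) Define $\tau_M$ by $e^{d\lambda\tau_M}=4M$. For $R\ge1$ to be chosen, put $s=Re^{\lambda\tau}$ and rescale time by $dt=s^{1-d}d\tau$, for $0\le\tau\le\tau_M$. A prime denotes $d/d\tau$.

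The curve $x=s(a+\Pi^\top\eta)$ is a trajectory if
$$\eta'=s^{-d}g\big(s(a+\Pi^\top\eta)\big)-\lambda\Pi a-\lambda\eta,\qquad\eta(0)=0 .$$
By the first equation in (4), $|\eta'|\le L(|\eta|+1/R)$ while $|\eta|\le1$, where $L$ is independent of $M$ and $R$. If $R\ge e^{L\tau_M}$, Gronwall's inequality shows that $\eta$ exists on $[0,\tau_M]$ and that $|\eta|+1/R\le e^{L\tau_M}/R\le1$.

Assume also $R\ge M$, and suppose that $|z|\le M\delta$ throughout. The scalar $\omega=p^\top\Pi z$ satisfies $\omega(0)=\delta$ and
$$\omega'=\int_0^1s^{1-d}p^\top Dg(x+\vartheta z)\,z\,d\vartheta .$$
Here $s^{1-d}Dg(x+\vartheta z)=Dg_d(a)+O(|\eta|+1/R+M/R)$. The second equation in (4) then gives
$$|\omega'-d\lambda\omega|\le L_1M\big(e^{L\tau_M}+M\big)\delta/R ,$$
with $L_1$ independent of $M,R,\delta$. Choose
$$R=\max\{1,2L_1/(d\lambda)\}\,M\big(e^{L\tau_M}+M\big).$$
Then $\omega'\ge d\lambda(\omega-\delta/2)$, so $\omega(\tau_M)\ge\delta/2+2M\delta$. This contradicts $|z|\le M\delta$. Finally, $|x|\le2Re^{\lambda\tau_M}$, which is at most a constant times a power of $M$.

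(b) Suppose $\mathscr K$ achieves δ-US. Take $M>\max\{1,\alpha(1)\}$, and let $u$ be the input of the trajectory in (a). This trajectory solves the closed loop with $v=u-\mathscr K[x]$. The solution from $x(0)+\Pi^\top p$ with the same $v$ stays within $\alpha(1)$ of it, contradicting (a). ∎

Part (a) allows any input for $\tilde x$, so it also applies to tracking controllers that know the whole reference in advance.

**Corollary 3.3.** *Let $\Theta_\star$ be underactuated and let $\|\Delta\|<\nu$. If $d$ is even, or if $d$ exceeds the true degree of $\Pi f$, then no controller makes all plants in $\mathcal C_\nu$ δ-US. This holds for every $T$ and every $\nu>0$.*

*Proof.* The plant $\Theta_\star$ is interior to $\mathcal C_\nu$. If $d$ is even, $\mathcal C_\nu$ thus contains a nondegenerate plant with the same $B$. If $g_d=0$, it contains a plant with $g_d(x)=\lambda(\mathbf e_1^\top\Pi x)^d\mathbf e_1$ for a small $\lambda>0$, which has the escape ray $(\Pi^\top\mathbf e_1,\mathbf e_1,\lambda)$. Apply Theorem 3.2. ∎

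### B. Rigidity in odd degree

In this subsection $d\ge3$ is odd, $h=f+Bk$, and the feedback satisfies
$$k\in C^1,\qquad\|Dk(x)\|=o(|x|^d)\ \text{ as }|x|\to\infty .\tag{5}$$
This includes $k=0$ and every linear combination of the entries of $F$. We call the plant *saturating* if $\mathbb R^n$ is the only subspace $S$ with $\operatorname{im}B\subseteq S$ and $f_d(S)\subseteq S$.

The following lemma rests on the fact that a common input can carry two solutions anywhere while barely changing their difference.

**Lemma 3.4.** *Let the plant be saturating and let (5) hold. Let $U(x,z)$ be lower semicontinuous, with $\alpha_1(|z|)\le U\le\alpha_2(|z|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$. If $U(x(t),z(t))$ is nonincreasing along all pairs of closed-loop solutions with $\tilde v=v$, then $U$ does not depend on $x$.*

*Proof.* Fix $z_0$. Put $\bar z=\alpha_1^{-1}(\alpha_2(|z_0|))$ and $\omega(x)=\max_{|z|\le\bar z}\|Dh(x+z)\|$. The function $\omega$ is continuous and $o(|x|^d)$.

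Write $a\rightsquigarrow b$ if, for every $\varepsilon>0$, some trajectory of (2) with piecewise constant input starts at $a$, ends within $\varepsilon$ of $b$, and has cost $\int\omega(x(t))\,dt<\varepsilon$. This relation is transitive, by continuous dependence on initial conditions. Hence
$$S=\{w:\ a\rightsquigarrow a+\vartheta w\ \text{ for all }a\in\mathbb R^n,\ \vartheta\in\mathbb R\}$$
is a subspace. Applying an input $u/t$ for a time $t\to0$ shows that $\operatorname{im}B\subseteq S$.

Let $w\in S$ and $\vartheta>0$. The solution of $\dot x=f(x)$ from $a+Rw$ is $x(t)=Rw+y(R^dt)$, where
$$y'=R^{-d}f(Rw+y),\qquad y(0)=a .$$
As $R\to\infty$, the right-hand side tends to $f_d(w)$ locally uniformly in $y$. Thus $y(\vartheta)\to a+\vartheta f_d(w)$, and the cost of this motion is $\vartheta R^{-d}o(R^d)\to0$. Precede it by an approximate displacement $Rw$ and follow it by an approximate displacement $-Rw$. For each fixed $R$, both can be made arbitrarily accurate and cheap. Therefore $a\rightsquigarrow a+\vartheta f_d(w)$.

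Since $f_d(-w)=-f_d(w)$, the same holds for $\vartheta<0$. Hence $f_d(S)\subseteq S$, and so $S=\mathbb R^n$.

Now take any $a,b$, and a trajectory from $a$ to within $\varepsilon$ of $b$ with cost below $\varepsilon$. It solves the closed loop with $v=u-k(x)$. The solution from $a+z_0$ with the same $v$ satisfies $|z|\le\bar z$, so it exists on the whole interval and $|\dot z|\le\omega(x)\bar z$. Its final difference is therefore within $\varepsilon\bar z$ of $z_0$. Letting $\varepsilon\to0$ and using lower semicontinuity gives $U(b,z_0)\le U(a,z_0)$. Exchange $a$ and $b$ to conclude. ∎

The next lemma turns a function of $z$ into a norm. It uses no polynomial structure.

**Lemma 3.5.** *Let $\mathcal H$ be a family of $C^1$ vector fields, let $c\ge0$, and let $\alpha_1(|z|)\le U(z)\le\alpha_2(|z|)$ with $\alpha_1,\alpha_2\in\mathcal K_\infty$. Suppose $e^{ct}U(z(t))$ is nonincreasing along all pairs of solutions of $\dot x=h(x)$, for each $h\in\mathcal H$. Assume one of the following:*

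*(i) $|z|\le U(z)\le M|z|$;*

*(ii) $c=0$, and the matrices $Dh(x)$, with $h\in\mathcal H$ and $x\in\mathbb R^n$, have no common invariant subspace other than $0$ and $\mathbb R^n$.*

*Then some norm satisfies $\mu_{\mathcal N}(Dh(x))\le-c$ for all $h$ and $x$. In case (i), one can take $|\cdot|\le\mathcal N\le M|\cdot|$.*

*Proof.* Let $\phi^h_t$ be the local flow of $h$. Let $\mathcal S$ be the semigroup generated by all matrices $e^{ct}D\phi_t^h(x)$ with $t\ge0$; it contains $I$. Each $S\in\mathcal S$ equals $e^{ct}DP(0)$, where $P$ is a composition of local maps $z\mapsto\phi^{h_i}_{t_i}(x_i+z)-\phi^{h_i}_{t_i}(x_i)$ and $t=\sum t_i$. Near $0$ we have $U(P(z))\le e^{-ct}U(z)$. In case (i), this gives $\|S\|\le M$.

In case (ii), the origin is a Lyapunov stable fixed point of the $C^1$ map $P$. Hence $S$ has no eigenvalue outside the closed unit disk, and $|\operatorname{tr}S|\le n$. The algebra $\mathcal A=\operatorname{span}\mathcal S$ contains every $Dh(x)$, so $\mathcal A\xi=\mathbb R^n$ for all $\xi\ne0$.

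Suppose $X\in\mathcal A$ satisfies $\operatorname{tr}(YX)=0$ for all $Y\in\mathcal A$. Then all positive powers of each $YX$ are traceless, so $YX$ is nilpotent. If $X\xi\ne0$, some $Y\in\mathcal A$ would give $YX\xi=\xi$, which is impossible. Hence $X=0$. For a basis $S_1,S_2,\ldots\in\mathcal S$ of $\mathcal A$, the expression $\max_i|\operatorname{tr}(S_iX)|$ is therefore a norm on $\mathcal A$. It is at most $n$ on $\mathcal S$, so $\mathcal S$ is bounded.

In both cases, $\mathcal N(\xi)=\sup_{S\in\mathcal S}|S\xi|$ is a norm with $\mathcal N(D\phi^h_t(x)\xi)\le e^{-ct}\mathcal N(\xi)$. Since $D\phi^h_t(x)=I+tDh(x)+o(t)$, the claim follows from (1). ∎

**Theorem 3.6 (Rigidity).** *Let $d\ge3$ be odd, let $B\neq0$, and let $k$ satisfy (5).*

*(a) If the plant is saturating, every δ-ISS Lyapunov function of the closed loop depends only on $\tilde x-x$.*

*(b) Let the plant be saturating, $c>0$ and $M\ge1$. The closed loop is forward complete and satisfies $|z(t)|\le Me^{-ct}|z(0)|$ whenever $\tilde v=v$ if and only if some norm with $|\cdot|\le\mathcal N\le M|\cdot|$ satisfies $\mu_{\mathcal N}(Dh(x))\le-c$ for all $x$.*

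*(c) For fixed $B$ and $k$ and almost every $A$, the plant is saturating and the following properties of the closed loop are equivalent: δ-US, δ-ISS, and contraction in a constant norm.*

*Proof.* Part (a) is Lemma 3.4 applied to $V(x,x+z)$.

For the necessity in (b), define
$$U(x,z)=\sup_{t\ge0,\ \tilde v=v}e^{ct}|z(t)|,\qquad (x(0),z(0))=(x,z).\tag{6}$$
As a supremum of continuous functions, $U$ is lower semicontinuous. It lies between $|z|$ and $M|z|$, and concatenation of inputs shows that $e^{ct}U(x(t),z(t))$ is nonincreasing. Apply Lemma 3.4 and then Lemma 3.5(i). Sufficiency is Theorem 2.4.

For (c), pick $0\ne b\in\operatorname{im}B$. The determinant of the $n$ vectors $b,f_d(b),f_d(f_d(b)),\ldots$ is a polynomial in $A$. It is nonzero for $f_d(x)=(0,x_1^d,\ldots,x_{n-1}^d)$ in a basis starting with $b$. So almost every plant is saturating.

The affine map $A\mapsto(Dh(0),Dh(\mathbf e_1))$ is onto all pairs of matrices, as the fields $f(x)=P_1x+x_1P_2x$ show. Almost every pair generates the full matrix algebra. So for almost every $A$, the Jacobians have no nontrivial common invariant subspace.

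Let $\mathcal G_0$ be the set of $A$ for which some norm gives $\mu_{\mathcal N}(Dh)\le0$ everywhere. Let $\mathcal G$ be the set for which $h$ is contracting in a constant norm. If $A$ has both generic properties above and the closed loop is δ-US, then (6) with $c=0$, Lemma 3.4 and Lemma 3.5(ii) give $A\in\mathcal G_0$. It remains to show that $\mathcal G_0\setminus\mathcal G$ is null.

The inequality $\mu_{\mathcal N}(J)\le-c$ is equivalent to $\|e^{tJ}\|_{\mathcal N}\le e^{-ct}$ for all $t\geq0$. The norms between $|\cdot|$ and $M|\cdot|$ form a compact family. Hence $\mathcal G_0$ and $\mathcal G$ are countable unions of closed sets. If $f$ belongs to $\mathcal G_0$, then $f(x)-\varepsilon x$ belongs to $\mathcal G$ for every $\varepsilon>0$. Each line $\{f(x)+tx:t\in\mathbb R\}$ therefore meets $\mathcal G_0\setminus\mathcal G$ at most once, and Fubini's theorem completes the proof. ∎

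Thus, for saturating plants and feedbacks satisfying (5), the dependence on $\tilde x-x$ assumed in [1] is forced. Moreover, for almost every plant in (c), δ-ISS with respect to one scalar input implies δ-ISS with respect to disturbances in all $n$ equations.

### C. Exact conditions for certified learning

We now drop (5) and allow any $d\ge2$.

**Theorem 3.7 (Exact certificates).** *Let $\mathcal C$ be a compact set of plants containing an underactuated plant $[A_0\ B_0]$. The following are equivalent.*

*(i) There is a certificate on some neighborhood of $\mathcal C$.*

*(ii) There are a norm $\mathcal N$, a constant $c>0$, and a smooth $k$ with $\|Dk(x)\|=O(\langle x\rangle^{d-1})$ such that*
$$\mu_{\mathcal N}\big(A\,DF(x)+B\,Dk(x)\big)\le-c\langle x\rangle^{d-1}\quad\text{for all }x\in\mathbb R^n,\ [A\ B]\in\mathcal C .\tag{7}$$

*(iii) The degree $d$ is odd, and (7) holds for some $c>0$ with*
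$$k(x)=\frac{K(x)}{(1+|x|^2)^j},\qquad\mathcal N=W^{1/(2q)},\qquad W(z)=\sum_i(\ell_i^\top z)^{2q}.\tag{8}$$
*Here $j\geq0$ and $q\geq1$ are integers, $K$ is a polynomial map of degree at most $d+2j$, and the finitely many $\ell_i\in\mathbb Q^n$ span $\mathbb R^n$.*

*In case (iii), $k$ and $V=W(\tilde x-x)^{1/q}$ form a certificate on a neighborhood of $\mathcal C$.*

*Proof.* **(i) ⇒ (ii).** Let $\mathcal C^\rho$ be the set of plants within distance $\rho$ of $\mathcal C$. Choose $\rho>0$ so that the certificate holds on $\mathcal C^{3\rho}$.

*Step 1: reduction to the difference.* Taking $\tilde v=v$ arbitrary in (3) gives $(\partial_xV+\partial_{\tilde x}V)B=0$. Since $B$ ranges over an open set, $V=U(z)$ for some $U$. With $\Psi=(F,k)$, we obtain
$$\nabla U(z)^\top\Theta\,\big(\Psi(x+z)-\Psi(x)\big)\le-\alpha_3(|z|),\qquad\Theta\in\mathcal C^{3\rho}.\tag{9}$$
In particular, $\nabla U(z)\ne0$ for $z\ne0$.

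*Step 2: growth of $k$.* Take $p\ne0$ with $p^\top B_0=0$, and let $z_0$ maximize $p^\top z$ on $\{U\le1\}$. Then $z_0\ne0$ and $\nabla U(z_0)$ is parallel to $p$. Hence $|B_0^\top\nabla U(z)|\le\rho|\nabla U(z)|$ on a ball $|z-z_0|\le\eta_0$ that excludes $0$.

For $z$ in this ball, apply (9) to the worst rank-one perturbation of $[A_0\ B_0]$ of norm $3\rho$. Dividing by $|\nabla U(z)|$ gives
$$2\rho\,|k(x+z)-k(x)|\le\|A_0\|\,|F(x+z)-F(x)|=O(\langle x\rangle^{d-1}).$$
Use this at the base point $x-z_0$ with the increments $z_0$ and $z_0+y$. It follows that $|k(x+y)-k(x)|=O(\langle x\rangle^{d-1})$, uniformly for $|y|\le\eta_0$.

*Step 3: smoothing.* Let $\varphi$ be a smooth probability density supported in $|y|\le\eta\le\eta_0$, and put $k_1(x)=\int k(x+y)\varphi(y)\,dy$. Step 2 and $\int\nabla\varphi=0$ give $\|Dk_1(x)\|=O(\langle x\rangle^{d-1})$.

The same averaging sends $F$ to $GF$ plus a constant, where the matrix $G$ tends to $I$ as $\eta\to0$. Averaging (9) in $x$ therefore replaces $k$ by $k_1$ and $A$ by $AG$. For small $\eta$, we conclude that (9) holds with $\Psi_1=(F,k_1)$ for all $\Theta\in\mathcal C^{2\rho}$.

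*Step 4: the norm.* The Jacobians at $0$ of the fields $\Theta\Psi_1$, with $\Theta\in\mathcal C^{2\rho}$, contain an open set of matrices. Lemma 3.5(ii) gives a norm with $\mu_{\mathcal N}(\Theta D\Psi_1(x))\le0$ on $\mathcal C^{2\rho}$. For $\Theta\in\mathcal C$ and a dual pair $(\xi,p)$, the worst perturbation of $A$ yields
$$p^\top\Theta D\Psi_1(x)\xi\le-2\rho\,|p|\,|DF(x)\xi| .$$

We claim that $|DF(x)\xi|\ge c_0\langle x\rangle^{d-1}|\xi|$ for some $c_0>0$. The linear monomials contribute $|\xi|$. For nonzero $x$ and $\xi$, some form $(\ell^\top x)^d$ has a nonzero derivative at $x$ along $\xi$. By homogeneity and compactness, the monomials of degree $d$ thus contribute at least a positive multiple of $|x|^{d-1}|\xi|$. This proves the claim. Since $|p||\xi|\ge1$, (7) follows for $k_1$.

**(ii) ⇒ (iii).** Choose a dual pair with $p^\top B_0=0$. By (7), the polynomial $p^\top A_0DF(x)\xi$ has a negative definite homogeneous part of degree $d-1$. Hence $d$ is odd. All estimates below are uniform on $\mathcal C$.

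*Step 5: a homogeneous feedback at infinity.* Define
$$\bar k(x)=\frac1L\int_L^{2L}e^{-ds}k(e^sx)\,ds .$$
For $|x|=1$, rescaling and averaging (7) gives $\mu_{\mathcal N}(Df_d(x)+BD\bar k(x))\le-c+O(e^{-L})$. Since $|k(x)|=O(\langle x\rangle^d)$, we also have
$$D\bar k(x)x-d\,\bar k(x)=\frac1L\Big[e^{-ds}k(e^sx)\Big]_{s=L}^{s=2L}=O(1/L).$$
On the unit sphere, the map $k_\infty(x)=|x|^d\bar k(x/|x|)$ has Jacobian $D\bar k+(d\,\bar k-D\bar k\,x)x^\top=D\bar k+O(1/L)$. For large $L$, homogeneity then gives
$$\mu_{\mathcal N}\big(Df_d(x)+BDk_\infty(x)\big)\le-\tfrac34c\,|x|^{d-1},\qquad x\ne0 .$$
Because $Df_d$ is even, this inequality survives when $k_\infty$ is replaced by its odd part. We make this replacement. For large $|x|$, the map $k_\infty$ then satisfies (7) with constant $c/2$.

*Step 6: gluing.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(x)=\chi_0(\ln|x|/L')$ and $k_2=\chi k+(1-\chi)k_\infty$. Then $Dk_2$ is a convex combination of $Dk$ and $Dk_\infty$, plus the term
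$$(k-k_\infty)\nabla\chi^\top=O(\langle x\rangle^{d-1}/L').$$
For large $L'$, the feedback $k_2$ satisfies (7) with constant $c/4$.

*Step 7: rational approximation.* Let $\bar x=(x_0,x)$ and $\kappa(\bar x)=x_0^dk_2(x/x_0)$. Since $d$ and $k_\infty$ are odd, $\kappa(\bar x)=k_\infty(x)$ whenever $|x|\ge e^{2L'}|x_0|>0$. So $\kappa$ extends to a smooth odd map on $\mathbb R^{n+1}\setminus\{0\}$, homogeneous of degree $d$.

Approximate $\kappa$ in $C^1$ on the unit sphere by a polynomial map, and take its odd part. Multiplying its monomials by powers of $|\bar x|^2$ produces a form $\bar K$ of some degree $d+2j$. By homogeneity, the Jacobians of $\bar K/|\bar x|^{2j}$ and $\kappa$ differ by at most $\varepsilon|\bar x|^{d-1}$, where $\varepsilon$ is as small as we wish. Setting $K(x)=\bar K(1,x)$ gives a feedback of the form (8) that satisfies (7) with constant $c/8$.

*Step 8: a polynomial norm.* Choose rational $\ell_i$ that approximate the dual unit ball, and then choose $q$ large. The norms $W^{1/(2q)}$ approximate $\mathcal N$ arbitrarily well. The matrices $\langle x\rangle^{1-d}(A\,DF+B\,Dk)$ form a bounded set. By upper semicontinuity of (1) on its closure, (7) persists with a smaller $c>0$.

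**(iii) ⇒ (i).** Both $DF$ and $Dk$ are $O(\langle x\rangle^{d-1})$. Hence $\mu_{\mathcal N}(Dh)\le-c/2$ on a bounded neighborhood of $\mathcal C$. The function $V=\mathcal N(z)^2$ is $C^1$. Writing $h(\tilde x)-h(x)=\int_0^1Dh(x+\vartheta z)z\,d\vartheta$ and using (1), we bound the left-hand side of (3) by
$$-cV+2\mathcal N(z)\,\mathcal N(B(\tilde v-v))\le-\frac c2V+\frac2c\,\mathcal N(B(\tilde v-v))^2 .$$
This is a certificate. ∎

We next express (7) through the data. Suppose $\mathbf H$ has full row rank, and put
$$\hat\Theta=\mathbf X_{1,T}\mathbf H^\dagger,\qquad Q=\nu^2I-(\mathbf X_{1,T}-\hat\Theta\mathbf H)(\mathbf X_{1,T}-\hat\Theta\mathbf H)^\top .$$
For $k$ as in (8) and $\Psi=(F,k)$, the matrix $\langle x\rangle^{2j+2}D\Psi(x)$ is polynomial. Let $\mathcal J(\bar x)$ be its homogenization of degree $d+2j+1$. It is affine in the coefficients of $K$.

**Corollary 3.8.** *Let $m<n$, let $d$ be odd, let $\mathbf H$ have full row rank, and let $\mathcal C_\nu\neq\emptyset$. There is a certificate on $\mathcal C_{\nu'}$ for some $\nu'>\nu$ if and only if*
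$$\begin{aligned}-\big(\hat\Theta^\top\nabla W(z)+w\big)^\top\mathcal J(\bar x)z-\varepsilon={}&\sigma_0+\sigma_1\big(\nabla W(z)^\top Q\nabla W(z)-|\mathbf H^\top w|^2\big)\\&+\pi_1(1-|\bar x|^2)+\pi_2(1-|z|^2)\end{aligned}\tag{10}$$
*holds identically in $(\bar x,z,w)\in\mathbb R^{n+1}\times\mathbb R^n\times\mathbb R^{N+m}$ for some $k,W$ as in (8), some $\varepsilon>0$, SOS polynomials $\sigma_0,\sigma_1$, and polynomials $\pi_1,\pi_2$.*

*Proof.* The sets $\mathcal C_{\nu'}$ are compact neighborhoods of $\mathcal C_\nu$ that decrease to it. The first condition is therefore Theorem 3.7(i) for $\mathcal C=\mathcal C_\nu$.

The matrix $\mathcal J$ is even, and it equals $\langle x\rangle^{1-d}D\Psi(x)$ at the points $\pm(1,x)/\langle x\rangle$, which are dense in the sphere. Thus Theorem 3.7(iii) says that
$$\nabla W(z)^\top\Theta\mathcal J(\bar x)z<0\quad\text{for }|\bar x|=|z|=1,\ \Theta\in\mathcal C_\nu .\tag{11}$$

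By orthogonality of the least-squares residual, $\mathcal C_\nu=\{\hat\Theta+E:E\mathbf H\mathbf H^\top E^\top\preceq Q\}$. For any $p$, the vectors $w=E^\top p$ fill exactly the ellipsoid $|\mathbf H^\top w|^2\le p^\top Qp$. Indeed, a given $w$ in it is attained by $E=Qpw^\top/(p^\top Qp)$, or by $E=0$ if $p^\top Qp=0$. So (11) is the strict positivity of one polynomial on a compact set defined by one inequality and two equations, and (10) implies it.

Conversely, Schmüdgen's theorem [19] states that a polynomial that is strictly positive on a compact basic closed semialgebraic set lies in the preordering generated by the defining polynomials. Applied after subtracting a small $\varepsilon$, it gives (10). ∎

**Algorithm 1. Design of a δ-ISS controller from noisy data**

*Require:* the data, $d$ and $\nu$, as in Corollary 3.8.

1. Compute $\hat\Theta$ and $Q$.
2. Enumerate the countably many choices of $j$, $q$, $\{\ell_i\}$ and multiplier degrees.
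3. For each choice, solve (10), which is a semidefinite program in $(K,\varepsilon,\sigma_0,\sigma_1,\pi_1,\pi_2)$. Stop at the first solution with $\varepsilon>0$.

*Ensure:* the controller $u=K(x)/(1+|x|^2)^j+v$ and the function $V=W(\tilde x-x)^{1/q}$.

**Remark 3.9.** With exact solution of the semidefinite programs, Algorithm 1 stops for every noise bound at which $\mathcal C_\nu$ is nonempty and has a certificate, except the largest such bound if there is one. It does not stop on the other instances, and we claim no bound on the degrees.

Call a plant *learnable* if some neighborhood of it has a certificate. For a fixed $\mathbf H$ of full row rank, the diameter of $\mathcal C_\nu$ is $O(\nu)$. Learnability therefore means that a certificate on $\mathcal C_\nu$ exists whenever the noise bound is small enough.

**Corollary 3.10.** *Let $d\ge2$.*

*(a) If $\operatorname{rank}B=n$, the plant is learnable.*

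*(b) If $\operatorname{rank}B<n$, it is learnable if and only if $d$ is odd and Theorem 3.7(ii) holds for this one plant.*

*(c) If $\operatorname{rank}B=n-1$, it is learnable if and only if there are $\xi\in\mathbb R^n$ and $c>0$ with*
$$\Pi\xi=1,\qquad Dg(x)\xi\le-c\langle x\rangle^{d-1}\quad\text{for all }x.\tag{12}$$

*Proof.* For (a), take $k=-\kappa B^\dagger\langle x\rangle^{d-1}x$. Since $D(\langle x\rangle^{d-1}x)\succeq\langle x\rangle^{d-1}I$, inequality (7) holds in the Euclidean norm for a large gain $\kappa$. The proof of (iii) ⇒ (i) then applies. Part (b) is Theorem 3.7.

For necessity in (c), evaluate (7) on a dual pair whose $p$ is a positive multiple of $\Pi^\top$, and rescale $\xi$.

For sufficiency, note that (12) forces $d$ to be odd. Write $x=y\xi+w$ with $w\in\operatorname{im}B$. Then $\dot y=g$, with $\partial_yg\le-c\langle x\rangle^{d-1}$ and $|\partial_wg|\le C\langle x\rangle^{d-1}$ for some $C>0$. Put $M=2C/c$ and $\eta=1/(M(d-1))$. A polynomial feedback of degree at most $d$ assigns
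$$\dot w=-\varrho^{d-1}w,\qquad\varrho^2=|w|^2+\eta^2(1+y^2).$$
The $w$-Jacobian of this field is $\preceq-\varrho^{d-1}I$, and its $y$-derivative has norm at most $(d-1)\eta\varrho^{d-1}/2$. For the norm $\mathcal N(y,w)=\max\{|y|,M|w|\}$, the block row-sum bound gives
$$\mu_{\mathcal N}(Dh)\le\max\Big\{-\frac c2\langle x\rangle^{d-1},\ -\frac12\varrho^{d-1}\Big\}.$$
Since $\varrho$ is comparable to $\langle x\rangle$, this is (7). ∎

## IV. Case Studies

The following examples are worked out exactly.

**Spacecraft with two torques.** Take the rigid spacecraft of [1], remove the first torque, and add damping about that axis. The unactuated equation is
$$\dot x_1=-x_1-\tfrac12x_2x_3+\varepsilon x_1^2,$$
where the last term is a model error from the dictionary used in [1].

For $\varepsilon=0$, assign $\dot w=-(1+|w|^2)w$ to $w=(x_2,x_3)$. For $\xi=(\xi_1,\zeta)$, the closed loop satisfies
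$$\xi^\top Dh\,\xi\le-\xi_1^2+\tfrac12|w||\xi_1||\zeta|-(1+|w|^2)|\zeta|^2\le-\tfrac12|\xi|^2,$$
so it is δ-ISS. This plant is degenerate, which shows that nondegeneracy cannot be dropped from Lemma 3.1.

For every $\varepsilon\neq0$, the leading form is nondegenerate and no controller achieves δ-ISS. The obstruction is specifically incremental. Backstepping through $x_2=2x_1$ and $x_3=\varepsilon x_1$ globally stabilizes the perturbed plant, so ordinary ISS remains achievable [20].

**Oscillator with one input.** Consider the Stuart–Landau oscillator, with $d=3$:
$$\dot x_1=\sigma x_1-\omega x_2-|x|^2x_1,\qquad\dot x_2=\omega x_1+\sigma x_2-|x|^2x_2+u .$$
The first equation cannot be made linear by feedback, so the conditions of [1] are infeasible even for exact data. With $\xi=(1,\kappa)$, we have
$$Dg(x)\xi=\sigma-\omega\kappa-(3x_1^2+2\kappa x_1x_2+x_2^2).$$
Condition (12) holds exactly when $\sigma<\omega\kappa$ and $\kappa^2<3$. The oscillator is therefore learnable if and only if
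$$\sigma<\sqrt3\,|\omega| .$$

**The role of saturation.** Consider
$$\dot x_1=-x_1\big(1+4(x_1-1)^2\big)+\varepsilon x_2^3,\qquad\dot x_2=-x_2-x_2^3+v .$$
At $x_1=2/3$ the Jacobian has the eigenvalue $1/3$, so no constant norm is contracting.

For $\varepsilon=0$, let $h_1$ be the first right-hand side. The derivative of its flow is $h_1(x_1(t))/h_1(x_1(0))\le5e^{-t}$ for $x_1(0)\neq0$. Hence the system is δ-ISS with an exponential rate, and Theorem 3.6(b) fails without saturation. For every $\varepsilon\ne0$ the plant is saturating, and the same theorem shows that no exponential incremental bound survives.

## V. Conclusion

For global δ-ISS with unrestricted inputs and a full monomial dictionary, the parity of the degree governs what can be learned about underactuated plants. In even degree, almost no such plant admits a δ-ISS controller. In odd degree, certified learning with a noise margin is equivalent to the contraction inequality (7), and a lossless SOS hierarchy finds the controller.

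Two cases remain open. We have not characterized odd-degree closed loops that have no common certificate and use dynamic feedback or feedback violating (5). Nor have we found the largest tolerable noise for fully actuated plants. Our impossibility results also leave room for bounded input sets, bounded operating regions and structural prior knowledge. In even degree, an underactuated design from noisy data must rely on some such relaxation.
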